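# Population Dynamics Control with Hidden-State Costs and Random Surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of partially observed population dynamics when the cost depends on the true composition of the population. Lu, Sun and Zhang (2025) treat costs that depend only on the observation and the control. Costs on the hidden state require more information, so we let the controller test randomly sampled individuals. The dynamics are known and the adversary is oblivious. The convex Lipschitz cost functions are revealed, but their realized values are not.

For every prescribed list of survey sizes, we determine the minimax regret against linear dynamic controllers of fixed mixing time $\tau\ge2$. With at least eight hidden types, our bounds match up to polylogarithmic factors, including in both dimensions. The upper bound is attained in polynomial time. In fixed dimension the regret is $\tilde\Theta\big(T/\sqrt{\min_n n(m_n+1)}\big)$, where $m_n$ is the size of the $n$-th largest survey. Thus $T$ tests give linear regret if spent one per round, $\tilde\Theta(T^{3/4})$ if spent on surveys of the best common size, and $\tilde\Theta(\sqrt T)$ if the sizes follow Zipf's law. The main tool is a multilevel loss estimator for adversarial online learning that stays convex without any smoothness assumption.

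## 1 Introduction

Online non-stochastic control (Agarwal et al., 2019) seeks controllers with low regret under adversarial disturbances and costs. Golowich et al. (2024) brought it to population dynamics, where the state is a distribution over types. Lu, Sun and Zhang (2025) considered the case where only a low-dimensional image of this distribution is observed. Like Simchowitz et al. (2020), they charge the cost on the observation.

In the motivating applications, the cost falls on what is hidden. A health authority sees reported cases, but it wants to limit infections. It also has a further source of information: it can test random members of the population. This paper determines how many tests are needed and how they should be spread over time.

**Problem setting.** Write $\Delta^d$ for the probability simplex and $\mathbb S^{a,b}$ for the column-stochastic $a\times b$ matrices. There are $d\ge2$ hidden types, $k\le d$ observed categories and $T\ge2$ rounds.

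**Definition 1** (Partially observable simplex LDS; Lu et al., 2025). Given $A,B\in\mathbb S^{d,d}$, $C\in\mathbb S^{k,d}$ and $\alpha\in[0,1]$, the system is
$$x_{t+1}=(1-\gamma_t)\big[(1-\alpha)Ax_t+\alpha Bu_t\big]+\gamma_tw_t,\qquad y_t=Cx_t,\tag{1}$$
where $x_t,u_t,w_t\in\Delta^d$ and $\gamma_t\in[0,1]$.

**Definition 2** (Surveys). A *test* in round $t$ is an independent draw from $x_t$. A *survey* of size $m$ consists of $m$ tests in one round. A *profile* $\mathbf m$ is a list of integers $m_1\ge\dots\ge m_T\ge0$, and we put $m_{T+1}=0$. A controller with profile $\mathbf m$ uses each entry at most once, in an order it may choose adaptively.

The controller knows $A,B,C,\alpha$. Nature fixes $x_1$ and all $\gamma_t,w_t,c_t$ in advance. Round $t$ runs as follows.

1. The controller sees $y_t$ and $\gamma_t$, and plays $u_t$.
2. It receives the convex function $c_t$ and incurs $c_t(x_t,u_t)$. It is not told this value.
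3. It may run one survey.

Its regret is
$$\mathbf{regret}=\sum_{t=1}^Tc_t(x_t,u_t)-\inf_{\pi\in\Pi_\tau}\sum_{t=1}^Tc_t(x_t^\pi,u_t^\pi).$$
Here $\Pi_\tau$ is the class of $\tau$-mixing linear dynamic controllers (LDCs) driven by the observations, as in Definition 8. The minimax regret is the least expected regret that can be guaranteed over all systems and all choices of Nature.

**Technical challenges.**

- **Bias does not average out.** A survey of size $m$ determines a nonlinear cost only up to about $\sqrt{d/m}$. The state changes in every round, so small surveys cannot be pooled. Large surveys remove the bias, but few of them are affordable.
- **Removing the bias destroys convexity.** Multilevel Monte Carlo corrects cheap estimates by occasional differences of better ones. Differences of gradients need not be small when the costs have kinks. Differences of whole functions are small but not convex.

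**Results and techniques.** With the convention $1/0=\infty$, define
$$\varepsilon^\star(\mathbf m)=\max_{1\le n\le T+1}\ \min\left\{1,\ \sqrt{\frac kn},\ \sqrt{\frac d{m_n}},\ \sqrt{\frac{d^2k}{n\,m_n}}\right\}.\tag{2}$$
For $L$-Lipschitz convex costs, Theorem 9 gives a polynomial-time controller with expected regret $\tilde O(L\tau^{3/2}T\varepsilon^\star)$. For $d\ge8$ and $\tau\ge2$, Theorem 11 gives the lower bound $\tilde\Omega(LT\varepsilon^\star)$. Tildes hide factors polylogarithmic in $d,\tau,T$. So for fixed $\tau\ge2$ and all $d\ge8$, **the minimax regret of every profile is $\tilde\Theta(LT\varepsilon^\star(\mathbf m))$.**

If $d,k,L$ are fixed as well, the rate is $T/\sqrt{\min_{n\le T+1}n(m_n+1)}$. Three ways of spending $T$ tests then compare as follows.

| Allocation | Minimax regret |
|---|---|
| One test in each round | $\Theta(T)$ |
| Surveys of the best common size, about $\sqrt T$ | $\tilde\Theta(T^{3/4})$ |
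| Zipf sizes, $m_n=\lfloor T/(n(1+\log T))\rfloor$ | $\tilde\Theta(\sqrt T)$ |

The Zipf shape is also necessary: in this regime, regret $\varepsilon T$ requires $m_n+1\ge\tilde\Omega(1/(n\varepsilon^2))$ for every $n$. Corollary 12 gives the minimax regret for a total budget that the controller divides freely.

The proofs rest on two constructions.

1. **A convex multilevel surrogate.** We take multilevel differences only of affine minorants of the loss. We stop refining once the loss is curved enough to pay for the remaining bias. The Gaussian comparison theorem of Bizeul and Klartag (2025) shows that this loses only logarithmic factors in the dimension.
2. **A coin that small surveys cannot read.** Moment matching hides a biased coin in the population, and the best control depends on the sign of its bias. Varying the scale of the construction yields every term of (2).

**Related works.** The model, the comparator class and the use of counterfactual observations as signals come from Lu et al. (2025), building on Golowich et al. (2024) and Simchowitz et al. (2020). Xu (2026) treats general policy classes with an observed state. He also pays for errors with a Jensen gain, under strong convexity. Label-efficient prediction (Cesa-Bianchi et al., 2005) corresponds to profiles in which each survey is empty or exact.

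Multilevel estimation is due to Heinrich and to Giles (2008), and we use the randomized form of Rhee and Glynn (2015). The closest offline problem is conditional stochastic optimization. There, plug-in estimation uses about $\varepsilon^{-4}$ samples for Lipschitz losses (Hu et al., 2020), and multilevel gradients help under smoothness (Goda and Kitade, 2023). Sinha and Chakrabarty (2024) obtain better sample bounds by globally minimizing a multilevel objective, which need not be convex. These works concern a fixed objective, whereas our losses are adversarial and have memory.

Smoothing at the scale of the learner's own distribution comes from bandit convex optimization (Bubeck et al., 2017; Lattimore, 2024). Regularized Gibbs measures appear in Gopi et al. (2022). The lower bound combines Assouad's method with moment matching (Lepski et al., 1999; Wu and Yang, 2016).

**Organization.** Section 2 builds the surrogate loss. Section 3 gives the controller, and Section 4 gives the lower bound. The appendices contain all proofs.

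## 2 Convex Multilevel Surrogates

This section solves an online learning problem without dynamics. Let $(E,\|\cdot\|)$ be a normed space of dimension $p\ge2$ and let $\Theta\subset E$ be a convex body. Let $R:\Theta\to[0,\Lambda]$ be continuous and $1$-strongly convex, with $\Lambda\ge1$. The losses $\ell_1,\dots,\ell_T:E\to\mathbb R$ are convex, $1$-Lipschitz and fixed in advance.

Fix an accuracy $\varepsilon\in[\sqrt{\Lambda/T},1]$ and put $\rho=\sqrt{\Lambda/p}$. Let $J\ge0$ be the least integer with $2^J\varepsilon\ge\rho$, and set
$$\delta_j=2^{J-j}\varepsilon,\qquad q_j=\frac{p\min\{\delta_j,\rho\}^2}{\varepsilon^2T}\qquad(0\le j\le J).\tag{3}$$
The minimum equals $\rho$ for $j=0$ and $\delta_j$ for $j\ge1$. Also $J=O(\log T)$ and $1\ge q_0\ge\dots\ge q_J\ge1/T$.

In round $t$ there are convex $1$-Lipschitz functions $f_{t,0},\dots,f_{t,J}$, possibly random, with $|f_{t,j}-\ell_t|\le\delta_j$ on $E$. A level $I_t\in\{-1,\dots,J\}$ is drawn independently of these functions and of the past, with $\Pr(I_t\ge j)=q_j$. After playing $\theta_t\in\Theta$, the learner receives $f_{t,j}$ for $j\le I_t$ only.

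**Motivation.** We run exponential weights and play the mean. If the loss is nearly affine over the bulk of the current distribution, it suffices to estimate an affine minorant, and differences of affine functions are convex. Otherwise the mean does markedly better than a random point, and this gain covers the bias of a coarse approximation.

**Definitions.** For a sufficiently large universal constant $\mathsf C$, let
$$S=\mathsf C\big(\log^{3/2}p+\log^{1/2}T\big),\qquad\sigma=\frac1{640S},\qquad\kappa=\frac{\sigma^2}{\mathsf C},\qquad\eta=\frac{\kappa p}{(J+2)\varepsilon T}.$$
Given the earlier surrogates $\hat\ell_s$, let $P_t$ be the distribution on $\Theta$ with density proportional to
$$\exp\Big(-R(\theta)/\rho^2-\eta\sum_{s<t}\hat\ell_s(\theta)\Big).\tag{4}$$
Write $\mu_t$ for its mean and $\Sigma_t$ for its covariance.

**Definition 3** (Gaussian minorant and gap). For convex Lipschitz $f$ and $Y\sim N(0,\Sigma_t)$, let
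$$a_f(\theta)=\mathbb E\big[f(\mu_t+\sigma Y)+\langle\nabla f(\mu_t+\sigma Y),\,\theta-\mu_t-\sigma Y\rangle\big],\qquad\Gamma_f=\mathbb Ef(\mu_t+2\sigma Y)-f(\mu_t).$$

Approximations of these quantities suffice. The learner plays a point $\theta_t\in\Theta$ and computes $1$-Lipschitz affine functions $a_j$ and numbers $\tilde\Gamma_j$ such that
$$\|\theta_t-\mu_t\|\le\frac1T,\qquad a_{f_{t,j}}-\varepsilon\le a_j\le a_{f_{t,j}}\ \text{ on }\Theta,\qquad|\tilde\Gamma_j-\Gamma_{f_{t,j}}|\le\varepsilon.\tag{5}$$
In the analysis we regard them as computed for all $j\le J$, independently of $I_t$.

**Definition 4** (Surrogate loss). Let $j_\star$ be the least $j$ with $\tilde\Gamma_j\ge2\delta_j$, or $J$ if there is none. With $a_{-1}=0$, set
$$\hat\ell_t=\sum_{j=0}^{j_\star}\frac{\mathbf 1[I_t\ge j]}{q_j}(a_j-a_{j-1})+\frac{\mathbf 1[I_t\ge j_\star]}{q_{j_\star}}(f_{t,j_\star}-a_{j_\star}).\tag{6}$$

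The revealed levels determine whether $j_\star\le I_t$, so the learner can form $\hat\ell_t$. It is convex because its only nonlinear term has a nonnegative coefficient.

### 2.1 Key Properties

**Lemma 5** (Gaussian minorants). Let $f,f'$ be convex and $1$-Lipschitz.

1. $a_f\le f$ and $f(\mu_t)-a_f(\mu_t)\le\Gamma_f$.
2. If $|f-f'|\le\delta$ on $E$, then $|\Gamma_f-\Gamma_{f'}|\le2\delta$, and $a_f-a_{f'}$ has standard deviation at most $\delta/\sigma$ under $P_t$.
3. If $\Gamma_f\ge\varepsilon$, then $P_t(f-a_f\ge80\,\Gamma_f)\ge1/10$.

Write $\mathrm{mix}_\eta(g)=-\eta^{-1}\log\mathbb E_{P_t}e^{-\eta g}$.

**Lemma 6** (One-round inequality). For every $\theta\in\Theta$,
$$\ell_t(\mu_t)-\ell_t(\theta)\le\mathbb E_{I_t}\big[\mathrm{mix}_\eta(\hat\ell_t)-\hat\ell_t(\theta)\big]+(J+7)\varepsilon.$$

### 2.2 Application to Online Learning

For control we need both low regret and slow movement (Anava et al., 2015).

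**Proposition 7.** For every fixed $\theta^\star\in\Theta$,
$$\mathbb E\sum_{t\le T}\big(\ell_t(\theta_t)-\ell_t(\theta^\star)\big)\le\varepsilon T\cdot\mathrm{polylog}(pT),\qquad\mathbb E\sum_{t<T}\|\theta_{t+1}-\theta_t\|\le\frac{3\Lambda}\varepsilon.$$

## 3 Controlling the Hidden State

**Assumption 1** (Lipschitz convex cost). Each $c_t:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is convex, is accessed through values and subgradients, and satisfies
$$|c_t(x,u)-c_t(x',u')|\le L\big(\|x-x'\|_1+\|u-u'\|_1\big).$$

A convex Lipschitz cost given only on $\Delta^d\times\Delta^d$ extends to such a function by infimal convolution with $L\|\cdot\|_1$.

**Definition 8** (Comparator class). A *simplex-LDC* $\pi$ has an internal state $s_t\in\Delta^{d_s}$, where $d_s$ is arbitrary. It starts at some $s_1=v\in\Delta^{d_s}$ and follows
$$s_{t+1}=(1-\gamma_t)(A_\pi s_t+B_\pi y_t)+\gamma_tv,\qquad u_t=C_\pi s_t+D_\pi y_t.$$
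We require $A_\pi s+B_\pi y\in\Delta^{d_s}$ and $C_\pi s+D_\pi y\in\Delta^d$ for all $s\in\Delta^{d_s}$ and $y\in\Delta^k$. Its closed-loop matrix is
$$A_{\rm cl}=\begin{bmatrix}(1-\alpha)A+\alpha BD_\pi C&\alpha BC_\pi\\B_\pi C&A_\pi\end{bmatrix}.$$
For an integer $\tau\ge1$, the class $\Pi_\tau$ consists of those $\pi$ with $\|A_{\rm cl}^\tau(z-z')\|_1\le1/2$ for all $z,z'\in\mathcal Z:=\Delta^d\times\Delta^{d_s}$.

This contains the $\tau$-mixing LDCs of Lu et al., who take $d_s=d$ and $v$ uniform. Scalar factors are absorbed into $A_\pi,B_\pi$, as in their closed-loop matrix. The case $d_s=1$ gives the Markov policies $u_t=Ky_t$.

**Theorem 9** (Upper bound). Under Assumption 1, for every system, every $\tau\ge1$ and every profile $\mathbf m$, Algorithm 1 satisfies
$$\mathbb E[\mathbf{regret}]\le\tilde O\big(L\tau^{3/2}\,T\,\varepsilon^\star(\mathbf m)\big).$$
It draws its survey schedule before the first round. It uses $\mathrm{poly}(d,\tau,T)$ arithmetic operations and oracle calls.

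### 3.1 The Algorithm

Let $\bar\lambda_{t,i}=\prod_{j=1}^i(1-\gamma_{t-j})$ and $G_i=\alpha((1-\alpha)A)^{i-1}B$, so that $\sum_i\|G_i\|_{1\to1}\le1$. By (1), the states under any two control sequences satisfy
$$x_t-x_t'=\sum_{i=1}^{t-1}\bar\lambda_{t,i}G_i(u_{t-i}-u'_{t-i}).\tag{7}$$
So differences of counterfactual states are known, although the states themselves are hidden. In particular we can compute the *signal* $o_t$, the observation that the constant control $\bar u=\mathbf 1/d$ would have produced.

Set $H=\tau\lceil\log_4(3\tau dT)\rceil$. Let $\mathcal E$ be the affine space of tuples $M=(M^{[0]},\dots,M^{[H]})$ of $d\times k$ matrices in which the columns of $M^{[0]}$ sum to $1$ and all other columns sum to $0$. Its dimension is $p=(d-1)k(H+1)$. Define
$$u_t(M)=\sum_{i=0}^{\min\{H,t-1\}}\bar\lambda_{t,i}M^{[i]}o_{t-i}.\tag{8}$$
Let $x_t(M)$ solve (1) under these controls, and put $\ell_t(M)=c_t(x_t(M),u_t(M))/L$.

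**Definition 10** (Learning class). Let $A_0=(1-\alpha)A+\alpha B\bar u\mathbf 1^\top$ and $\Phi_n(M)=\sum_{i=0}^{\min\{n,H\}}M^{[i]}CA_0^{n-i}$. The class $\mathcal M$ consists of all $M\in\mathcal E$ whose columns have $\ell_1$-norm at most $2$ and for which $\Phi_n(M)\ge0$ entrywise for $0\le n<T$.

These constraints make every control feasible, in the spirit of Li et al. (2021). We avoid the Minkowski extension of Lu et al. because it need not be convex: it extends $x^2$ on $[-1,1]$ by $|x|$.

We apply Section 2 with $\Theta=\mathcal M$. Put $q=1+1/\log(ed)$, let $e_g$ denote the $g$-th basis vector, and take
$$\|M\|^2=4(H+1)\sum_{i,g}\|M^{[i]}e_g\|_1^2,\qquad R(M)=2e^2(H+1)\log(ed)\sum_{i,g}\|M^{[i]}e_g\|_q^2.$$
With $\iota=\log(edT)$, the remaining parameters are
$$\Lambda=60k(H+1)^2\log(ed),\qquad\varepsilon=20\sqrt\tau\,(H+1)\,\iota\,\varepsilon^\star(\mathbf m),\qquad b_j=\lceil14d\iota/\delta_j^2\rceil.$$

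**Algorithm 1** (Survey controller).

1. If $\varepsilon>1$, play $\bar u$ throughout.
2. Draw $I_1,\dots,I_T$. Assign the sizes $m_1,m_2,\dots$ to the rounds in decreasing order of level. If a round with $I_t\ge0$ gets fewer than $b_{I_t}$ tests, play $\bar u$ throughout.
3. Otherwise, for $t=1,\dots,T$:
   - Compute $o_t$ and an approximate mean $M_t$ of $P_t$. Play $u_t=u_t(M_t)$.
   - Receive $c_t$ and run the survey. For $j\le I_t$, let $\hat x_{t,j}$ be the empirical distribution of the first $b_j$ tests.
   - Using (7), form $f_{t,j}(M)=c_t\big(\hat x_{t,j}+x_t(M)-x_t,\ u_t(M)\big)/L$.
   - Form $\hat\ell_t$ by (6) and update (4).

### 3.2 Proof Overview

Lemma 15 approximates each $\pi\in\Pi_\tau$ by some $M^\pi\in\mathcal M$. For $L=1$, the regret against $\pi$ equals
$$\underbrace{\sum_t\big(c_t(x_t,u_t)-\ell_t(M_t)\big)}_{\text{memory error}}+\underbrace{\sum_t\big(\ell_t(M_t)-\ell_t(M^\pi)\big)}_{\text{learning error}}+\underbrace{\sum_t\big(\ell_t(M^\pi)-c_t(x_t^\pi,u_t^\pi)\big)}_{\text{approximation error}}.$$
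The last term is at most $6$. The first is $O(\tau)$ times the total movement of $M_t$ (Lemma 16). Proposition 7 bounds that movement and the middle term. Lemma 17 shows that the profile supplies the tests the algorithm asks for.

## 4 A Matching Lower Bound

The lower bound allows the controller more freedom than Definition 2. It may test before or after acting, and it may decide after each test whether to continue.

**Theorem 11** (Lower bound). Let $d\ge8$, $1\le k\le d$ and $\tau\ge2$. There is a system with the following property for all integers $n\ge1$ and $m\ge0$. Suppose that a controller always has fewer than $n$ rounds containing more than $m$ tests. Then for some choice of Nature satisfying Assumption 1,
$$\mathbb E[\mathbf{regret}]\ge\Omega\left(\frac{LT}{\log^{3/2}(dT)}\min\left\{1,\sqrt{\frac kn},\sqrt{\frac dm},\sqrt{\frac{d^2k}{nm}}\right\}\right).$$
If no round contains more than $m$ tests, the bound $\Omega(LT/(m+1)^{3/2})$ also holds. Both bounds hold with costs that depend only on the state, and against Markov policies alone.

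A controller with profile $\mathbf m$ meets the hypothesis with $m=m_n$, for every $n\le T+1$. This gives $\tilde\Omega(LT\varepsilon^\star(\mathbf m))$.

### 4.1 Technical Ingredients

Each observed category poses $r$ independent questions about the best control. The answer to a question is the sign of the bias of a coin. The coin perturbs the hidden frequencies by a relative amount $\delta\approx\min\{1,\sqrt{d/m}\}$, in a way that $m$ tests cannot detect.

A control in the simplex can respond at scale $\delta$ to $r\approx\min\{d,\delta^{-2}\}$ questions at once. So fewer than $n$ large surveys must resolve about $kr$ biases. Biases of size about $\min\{1,\sqrt{kr/n}\}$ remain unresolved, and the regret per round is about $\delta$ times this size.

### 4.2 A Total Budget of Tests

**Corollary 12.** Fix $\tau\ge2$ and let $d\ge8$. Under Assumption 1, if the controller may divide $Q\ge1$ tests among the rounds as it wishes, the minimax regret is
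$$\tilde\Theta\left(LT\min\left\{1,\ \sqrt{\frac kT}+\min\left\{\Big(\frac{dk}Q\Big)^{1/4},\ \sqrt{\frac{d^2k}Q}\right\}\right\}\right).$$

In particular, one test per round on average gives minimax regret $\tilde\Theta(Ld\sqrt{kT})$ once $T\ge d^3k$.

## 5 Conclusion

Random tests make no-regret control possible for costs on the hidden state. At fixed mixing time, formula (2) gives the worst-case value of any list of survey sizes up to logarithmic factors. Surveys of bounded size leave linear regret, while one test per round on average, spread over all scales, gives square-root regret in $T$. We have not shown that the factor $\tau^{3/2}$ is necessary, and we have not optimized the degree of the polynomial running time.

## A Omitted Proofs from Section 2

Below, $|\cdot|$ is the Euclidean norm and $Z$ is a standard Gaussian vector. A random vector is *isotropic* if it has mean zero and identity covariance. We use four known facts.

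**(F1)** Let $P\propto e^{-V}$ on a convex body, where $V$ is $\rho^{-2}$-strongly convex for $\|\cdot\|$. If $g$ is $1$-Lipschitz, then $\log\mathbb E_Pe^{s(g-\mathbb E_Pg)}\le s^2\rho^2$ for all real $s$. Hence $\mathrm{Var}_P\,g\le2\rho^2$. This follows from the Prékopa–Leindler inequality (Bobkov and Ledoux, 2000). It applies to every $P_t$.

**(F2)** A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(X\ge0)\ge1/e$ and $\Pr(|X|>u)\le e^{1-u}$ (Lovász and Vempala, 2007, Section 5). Hence $\log\mathbb Ee^{sX}=O(s^2)$ when $|s|$ is below a universal constant.

**(F3)** If $X$ is isotropic and log-concave in $\mathbb R^p$ and $g$ is $1$-Lipschitz for $|\cdot|$, then $\mathrm{Var}\,g(X)=O(\log p)$ (Klartag, 2023).

**(F4)** For such $X$ and every finite, nonnegative, convex, positively homogeneous $N$, we have $\mathbb EN(Z)\le O(\log p)\,\mathbb EN(X)$ (Bizeul and Klartag, 2025, Theorem 1.5 and Corollary 1.6).

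**Lemma 13.** Let $X$ be isotropic and log-concave in $\mathbb R^p$. If $\mathcal K$ is compact and convex with $\Pr(X\in\mathcal K)\ge0.9$, then $\Pr(Z\notin S\mathcal K)\le1/T$.

*Proof.* By (F2), $\Pr(\langle X,v\rangle\ge1/4)\ge1/e-1/4>0.1$ for every unit vector $v$. By separation, $\mathcal K$ contains the centered ball of radius $1/4$. So its gauge $N(x)=\inf\{s>0:x\in s\mathcal K\}$ is $4$-Lipschitz.

Since $\Pr(N(X)\le1)\ge0.9$, Chebyshev's inequality and (F3) give $\mathbb EN(X)=O(\sqrt{\log p})$. Then (F4) gives $\mathbb EN(Z)=O(\log^{3/2}p)$. By Gaussian concentration, $N(Z)\le\mathbb EN(Z)+4\sqrt{2\log T}\le S$ with probability at least $1-1/T$. ∎

### A.1 Proof of Lemma 5

Choose affine coordinates in which $P_t$ is isotropic, so that $\mu_t=0$ and $Y=Z$. Applying (F1) to linear functions shows that $\|z\|\le\sqrt2\rho|z|$.

*Part 1.* The function $a_f$ is an average of tangent planes of $f$. So it is a $1$-Lipschitz minorant. Convexity gives $\langle\nabla f(\sigma Z),\sigma Z\rangle\le f(2\sigma Z)-f(\sigma Z)$. Together with Jensen's inequality, this yields
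$$f(0)-a_f(0)\le f(0)-2\,\mathbb Ef(\sigma Z)+\mathbb Ef(2\sigma Z)\le\Gamma_f.$$

*Part 2.* The bound on the gaps is immediate. By Gaussian integration by parts, the slope of $a_f-a_{f'}$ is $\sigma^{-1}\mathbb E[Z\,(f-f')(\sigma Z)]$. Its length is at most $\delta/\sigma$, and this length is the standard deviation under $P_t$.

*Part 3.* Put $r=f-a_f$ and $\Gamma=\Gamma_f$. Then $r$ is convex, nonnegative and $2$-Lipschitz, and $\mathbb Er(2\sigma Z)-r(0)=\Gamma$. If the claim fails, Lemma 13 applies to $\mathcal K=\{\theta\in\Theta:r(\theta)\le80\Gamma\}$.

We have $2\sigma Z=\frac1{320}(Z/S)$. So when $Z/S\in\mathcal K$, convexity gives $r(2\sigma Z)-r(0)\le\Gamma/4$. On the complementary event this difference is at most $6\sigma\rho|Z|$. By Cauchy–Schwarz, that event contributes at most
$$6\sigma\rho\sqrt{p/T}=6\sigma\sqrt{\Lambda/T}\le6\sigma\varepsilon\le\Gamma/4$$
to the expectation. Thus $\Gamma\le\Gamma/2$, which contradicts $\Gamma\ge\varepsilon$. ∎

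### A.2 Proof of Lemma 6

Drop the index $t$ and condition on everything except $I_t$. Put $r=f_{j_\star}-a_{j_\star}$, $\Gamma=\Gamma_{f_{j_\star}}$ and $\delta=\delta_{j_\star}$. Also put
$$\eta_j=\frac{(J+2)\eta}{q_j}=\frac{\kappa\varepsilon}{\min\{\delta_j,\rho\}^2}.$$

The sum (6) has at most $J+2$ terms. For such a sum, Hölder's inequality gives $\mathrm{mix}_\eta(\sum_ig_i)\ge\sum_i\mathrm{mix}_{(J+2)\eta}(g_i)$. Moreover $q_j\,\mathrm{mix}_{(J+2)\eta}(g/q_j)=\mathrm{mix}_{\eta_j}(g)$. Hence
$$\mathbb E\,\mathrm{mix}_\eta(\hat\ell)\ge\sum_{j=0}^{j_\star}\mathrm{mix}_{\eta_j}(a_j-a_{j-1})+\mathrm{mix}_{\eta_{j_\star}}(r).\tag{9}$$

**The affine terms.** By (F1), $\mathrm{mix}_{\eta_0}(a_0)\ge a_0(\mu)-\eta_0\rho^2\ge a_0(\mu)-\varepsilon$.

For $j\ge1$ we have $|f_j-f_{j-1}|\le3\delta_j$. By Lemma 5(2) and (5), the standard deviation of $a_j-a_{j-1}$ is at most $3\delta_j/\sigma+\varepsilon\le4\delta_j/\sigma$. Its product with $\eta_j$ is at most $4\kappa/\sigma$. Affine images of $P$ are log-concave, so (F2) applies and gives
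$$\mathrm{mix}_{\eta_j}(a_j-a_{j-1})\ge(a_j-a_{j-1})(\mu)-O(\kappa\varepsilon/\sigma^2)\ge(a_j-a_{j-1})(\mu)-\varepsilon.$$
So the sum in (9) is at least $a_{j_\star}(\mu)-(J+1)\varepsilon$.

**The residual.** We claim that
$$\mathrm{mix}_{\eta_{j_\star}}(r)\ge r(\mu)+2\delta-6\varepsilon.\tag{10}$$
By Lemma 5(1) and (5), $r\ge0$ on $\Theta$ and $r(\mu)\le\Gamma+\varepsilon$.

If no level meets the stopping condition, then $\delta=\varepsilon$ and $\Gamma\le3\varepsilon$. The right side of (10) is then at most $0$, so (10) holds.

Otherwise $\Gamma\ge2\delta-\varepsilon\ge\delta\ge\varepsilon$, and the right side of (10) is at most $4\Gamma$. Lemma 5(3) and (5) give $P(r\ge80\Gamma)\ge1/10$. There are two cases.

*Case 1: $j_\star=0$.* Since $r$ is $2$-Lipschitz, (F1) gives
$$\mathrm{mix}_{\eta_0}(r)\ge\mathbb E_Pr-4\eta_0\rho^2\ge8\Gamma-4\kappa\varepsilon\ge4\Gamma.$$

*Case 2: $j_\star\ge1$.* The previous level did not stop, so its gap is at most $3\delta_{j_\star-1}=6\delta$. By Lemma 5(2), $\Gamma\le12\delta$. Thus $u:=80\eta_{j_\star}\Gamma\le960\kappa\le1$, and
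$$\mathbb E_Pe^{-\eta_{j_\star}r}\le1-\frac{1-e^{-u}}{10}\le1-\frac u{20}.$$
Therefore $\mathrm{mix}_{\eta_{j_\star}}(r)\ge u/(20\eta_{j_\star})=4\Gamma$.

This proves (10). Substituting into (9),
$$\mathbb E\,\mathrm{mix}_\eta(\hat\ell)\ge f_{j_\star}(\mu)+2\delta-(J+7)\varepsilon\ge\ell(\mu)+\delta-(J+7)\varepsilon.$$
Finally, $\mathbb E\hat\ell(\theta)=f_{j_\star}(\theta)\le\ell(\theta)+\delta$. Subtracting proves the lemma. ∎

### A.3 Proof of Proposition 7

**Regret.** Strong convexity of $R$ gives $\operatorname{diam}\Theta\le\sqrt{8\Lambda}$. Let $\zeta=\varepsilon/\sqrt{8\Lambda}\ge1/\sqrt{8T}$, and let $U$ be uniform on $(1-\zeta)\theta^\star+\zeta\Theta$. Then $\mathbb E_U\ell_t\le\ell_t(\theta^\star)+\varepsilon$. Since $0\le R/\rho^2\le p$, we have $\mathrm{KL}(U\|P_1)\le p+p\log(1/\zeta)$.

The mix losses telescope. By the Gibbs variational inequality,
$$\sum_t\mathrm{mix}_\eta(\hat\ell_t)=-\frac1\eta\log\mathbb E_{P_1}e^{-\eta\sum_t\hat\ell_t}\le\mathbb E_U\sum_t\hat\ell_t+O\Big(\frac{p\log T}\eta\Big).$$
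Average Lemma 6 over $\theta\sim U$, sum over $t$, and use $\|\theta_t-\mu_t\|\le1/T$. The expected regret is at most
$$1+(J+8)\varepsilon T+O\big((J+2)\varepsilon T\log T/\kappa\big)=\varepsilon T\cdot\mathrm{polylog}(pT).$$

**Movement.** For $s\in[0,1]$ let $P^s\propto e^{-s\eta\hat\ell_t}P_t$. Fact (F1) applies to each $P^s$. So for a linear functional $g$ of norm one,
$$\Big|\frac{d}{ds}\mathbb E_{P^s}g\Big|=\eta\,\big|\mathrm{Cov}_{P^s}(g,\hat\ell_t)\big|\le2\eta\rho^2\,\mathrm{Lip}(\hat\ell_t).$$
By (6), $\mathbb E\,\mathrm{Lip}(\hat\ell_t)\le2(J+2)$. Hence $\mathbb E\|\mu_{t+1}-\mu_t\|\le4\kappa\Lambda/(\varepsilon T)$. The total expected movement of $\theta_t$ is at most $4\kappa\Lambda/\varepsilon+2\le3\Lambda/\varepsilon$. ∎

## B Proof of Theorem 9

We may assume that $L=1$ and that $\Pi_\tau$ is nonempty. The regret never exceeds $4T$, so we may also assume $\varepsilon\le1$. Then $\varepsilon^\star<1$, and the term $n=T+1$ in (2) gives $(\varepsilon^\star)^2\ge k/(2T)$. Consequently
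$$\varepsilon^2T\ge\tau\Lambda.\tag{11}$$

### B.1 Feasibility and Regularity

**Lemma 14.** For $M\in\mathcal M$, every $u_t(M)$ lies in $\Delta^d$. The objects $\mathcal M,R,\ell_t$ satisfy the hypotheses of Section 2. Each $f_{t,j}$ is convex and $1$-Lipschitz, with $|f_{t,j}-\ell_t|\le\|\hat x_{t,j}-x_t\|_1$.

*Proof.* Put $\gamma_0=1$, $w_0=x_1$ and $\lambda_{t,n}=\gamma_{t-1-n}\bar\lambda_{t,n}$ for $0\le n<t$. These weights sum to one, and $\bar\lambda_{t,i}\lambda_{t-i,n-i}=\lambda_{t,n}$. Unrolling (1) gives $o_t=\sum_n\lambda_{t,n}CA_0^nw_{t-1-n}$. Hence
$$u_t(M)=\sum_{n<t}\lambda_{t,n}\Phi_n(M)w_{t-1-n}.$$
For $M\in\mathcal M$ each $\Phi_n(M)$ is stochastic, which proves feasibility.

Let $\bar M=(\bar u\mathbf 1^\top,0,\dots,0)$. Every entry of $\Phi_n(\bar M)$ equals $1/d$. So $\mathcal M$ contains all $M\in\mathcal E$ within entrywise distance $1/(d(H+1))$ of $\bar M$, and it is a convex body in $\mathcal E$.

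For $q\in(1,2]$, the function $\|\cdot\|_q^2/(2(q-1))$ is $1$-strongly convex for $\|\cdot\|_q$ (Ball et al., 1994). Our choice of $q$ gives $\|\cdot\|_1\le e\|\cdot\|_q$ on $\mathbb R^d$. So $R$ is $1$-strongly convex, and the column bounds give $R\le\Lambda$.

By (8) and Cauchy–Schwarz, $\|u_t(M)-u_t(M')\|_1\le\frac12\|M-M'\|$. By (7), the same bound holds for $x_t(M)$. Both maps are affine, so the remaining claims follow from Assumption 1. ∎

### B.2 Approximation of Simplex-LDCs

The next lemma follows the expansion of Lu et al. (2025) and adds the constraints of Definition 10.

**Lemma 15.** For each $\pi\in\Pi_\tau$ there is $M^\pi\in\mathcal M$ with $\sum_t|\ell_t(M^\pi)-c_t(x_t^\pi,u_t^\pi)|\le6$.

*Proof.* The set $\mathcal D=\mathcal Z-\mathcal Z$ consists of the pairs of zero-sum vectors that each have $\ell_1$-norm at most $2$. By Definition 8, $A_{\rm cl}\mathcal D\subset\mathcal D$ and $A_{\rm cl}^\tau\mathcal D\subset\frac14\mathcal D$. Let $F$ be the matrix with columns
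$$Fe_g=\big(\alpha B(C_\pi v+D_\pi e_g-\bar u),\ A_\pi v+B_\pi e_g-v\big)\in\mathcal D.$$
Let $x_t^0$ be the state under the constant control $\bar u$. The difference $z_t=(x_t^\pi,s_t)-(x_t^0,v)$ satisfies $z_1=0$ and $z_{t+1}=(1-\gamma_t)(A_{\rm cl}z_t+Fo_t)$. Therefore $u_t^\pi=\sum_{i<t}\bar\lambda_{t,i}N^{[i]}o_{t-i}$, where
$$N^{[0]}=C_\pi v\mathbf 1^\top+D_\pi,\qquad N^{[i]}=[\,D_\pi C\ \ C_\pi\,]A_{\rm cl}^{i-1}F\quad(i\ge1).$$

The matrix $N^{[0]}$ is stochastic. The matrix $[\,D_\pi C\ \ C_\pi\,]$ maps $\mathcal Z$ into $\Delta^d$. So for $i\ge1$, the columns of $N^{[i]}$ sum to zero and have norm at most $2\cdot4^{-\lfloor(i-1)/\tau\rfloor}$. Summed over $i>H$, these bounds total at most $3\tau4^{-H/\tau}\le1/(dT)$.

The vector $\sum_{i\le n}N^{[i]}CA_0^{n-i}x$ is the control of $\pi$ in round $n+1$ when $x_1=x$ and $\gamma\equiv0$. It is therefore nonnegative for all $x\in\Delta^d$. So the truncation $N=(N^{[0]},\dots,N^{[H]})$ satisfies $\Phi_n(N)\ge-1/(dT)$ entrywise.

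Hence $M^\pi=(1-1/T)N+\bar M/T$ lies in $\mathcal M$, and $\|u_t(M^\pi)-u_t^\pi\|_1\le3/T$. By (7), the states also differ by at most $3/T$. ∎

### B.3 Bounding the Memory Error

As in Golowich et al. (2024), a mixing comparator forces either strong control or fast mixing of $A$.

**Lemma 16.** $\sum_t|c_t(x_t,u_t)-\ell_t(M_t)|\le\frac32\tau\sum_{t<T}\|M_{t+1}-M_t\|$.

*Proof.* Let $a=(1-\alpha)^\tau$. Run some $\pi\in\Pi_\tau$ for $\tau$ steps with $\gamma\equiv0$, once from $x$ and once from $x'$. The final states are $aA^\tau x$ and $aA^\tau x'$, each plus a nonnegative vector of mass $1-a$. They differ by at most $1/2$. Thus
$$a\|A^\tau(x-x')\|_1\le\min\{2a,\ \tfrac12+2(1-a)\}\le\tfrac54.$$
So $((1-\alpha)A)^\tau$ contracts zero-sum vectors by the factor $5/8$.

Let $g_i$ be the $\ell_1$ operator norm of $G_i$ on zero-sum vectors. Then $g_{i+1}\le\alpha\min\{(1-\alpha)^i,(5/8)^{\lfloor i/\tau\rfloor}\}$, and so
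$$\sum_{i\ge1}i\,g_i\le\min\{1/\alpha,\ \tfrac{64}9\alpha\tau^2\}\le3\tau.$$
By (7), $\|x_t-x_t(M_t)\|_1\le\frac12\sum_ig_i\|M_{t-i}-M_t\|$. Sum over $t$ and apply the triangle inequality. ∎

### B.4 Fitting the Profile

**Lemma 17.** With probability $1-O(1/T)$, every round with $I_t\ge0$ gets at least $b_{I_t}$ tests.

*Proof.* Let $n_j$ be the number of rounds with $I_t\ge j$. It is binomial with mean $Tq_j\ge1$. By Chernoff's bound, $n_j\le6\iota Tq_j$ for all $j$, except with probability $(J+1)2^{-6\iota}=O(1/T)$. Assume this event. A round of level $j$ gets a survey of size at least $m_n$, where $n=n_j$.

By (3), $n\le6\iota\Lambda/\varepsilon^2<k/(\varepsilon^\star)^2$. So the first two entries of the minimum in (2) exceed $\varepsilon^\star$. One of the other two is therefore at most $\varepsilon^\star$, which means that
$$m_n\ge\min\left\{\frac d{(\varepsilon^\star)^2},\ \frac{d^2k}{n(\varepsilon^\star)^2}\right\}.$$
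The first entry is at least $14d\iota/\delta_j^2$ because $\delta_j\ge\varepsilon$. So is the second, because (3) also gives $n\le6\iota\,dk(H+1)\delta_j^2/\varepsilon^2$. Since $m_n$ is an integer, $m_n\ge b_j$. ∎

### B.5 Completing the Proof

**Running time.** The body $\mathcal M$ has an explicit description of polynomial size. By the proof of Lemma 14, it has known inner and outer balls with a polynomial ratio of radii. The negative exponent in (4) is convex and can be evaluated in polynomial time. Its oscillation on $\mathcal M$ is polynomially bounded, since $q_j\ge1/T$. Under these conditions, a log-concave density can be sampled to any inverse-polynomial total variation error in polynomial time (Lovász and Vempala, 2007).

Sample averages then estimate $\mu_t$ and $\Sigma_t$ to inverse-polynomial accuracy in the coordinates where $P_t$ is isotropic. The estimated mean lies in $\mathcal M$ and serves as $M_t$. With these estimates we can sample the Gaussians of Definition 3 to inverse-polynomial total variation error.

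The integrands defining $\Gamma_f$ and the $p+1$ coefficients of $a_f$ have polynomially bounded variance. So polynomially many samples estimate $\Gamma_f$ within $\varepsilon$, and $a_f$ within $\varepsilon/2$ uniformly on $\mathcal M$. The latter estimate is an average of tangent planes, hence $1$-Lipschitz. Subtracting $\varepsilon/2$ from it gives (5), with failure probability at most $T^{-3}$ per round.

**Regret.** The empirical distribution of $b$ tests has expected $\ell_1$ error at most $\sqrt{d/b}$. By McDiarmid's inequality, the error exceeds this by more than $\sqrt{6\log T/b}$ with probability at most $T^{-3}$. So $\|\hat x_{t,j}-x_t\|_1\le\delta_j$ except with probability $T^{-3}$.

Consider an ideal run in which tests are always available and any estimate that misses its tolerance is replaced by the exact value. By Lemma 17 and a union bound, it coincides with the real run with probability $1-O(1/T)$. The two expected regrets therefore differ by $O(1)$.

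The ideal run does not use $I_t$ before round $t$. By Lemma 14 and (11), Proposition 7 applies to it. With Lemmas 15 and 16,
$$\mathbb E[\mathbf{regret}]\le\frac{9\tau\Lambda}{2\varepsilon}+\tilde O(\varepsilon T)+O(1).$$
By (11), this is $\tilde O(\varepsilon T)=\tilde O(\tau^{3/2}T\varepsilon^\star)$. ∎

## C Proofs from Section 4

### C.1 Distributions with Matching Moments

Let $D\ge3$ be odd and $\theta\in[-1,1]$. For $y=0,\dots,D$, let $\nu_\theta$ give the point $(2y-D)/D$ the mass
$$2^{-D}\binom Dy\Big(1+\theta(-1)^{y-(D+1)/2}\Big).$$

**Lemma 18.** Each $\nu_\theta$ is a probability measure, and its moments of order below $D$ do not depend on $\theta$. For $\theta\ne0$, the function $\phi_\theta(v)=\mathbb E_{z\sim\nu_\theta}|v-z|$ is minimized at $\operatorname{sign}(\theta)/D$. It exceeds its minimum by at least $|\theta|/(2D^{3/2})$ whenever $\theta v\le0$.

*Proof.* The first sentence follows from $\sum_y(-1)^y\binom Dyy^j=0$ for $j<D$. For the rest we may take $\theta>0$, since $\nu_{-\theta}$ is the reflection of $\nu_\theta$.

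Put $\chi=2^{1-D}\binom{D-1}{(D-1)/2}\ge1/(2\sqrt D)$. The identity $\sum_{y\ge s}(-1)^{y-s}\binom Dy=\binom{D-1}{s-1}$ gives $\nu_\theta(z>0)=(1+\theta\chi)/2$. The atom at $1/D$ has mass at least $\chi/2$. So $1/D$ is a median and minimizes $\phi_\theta$. On $[-1/D,1/D]$ the slope of $\phi_\theta$ is $-\theta\chi$, and convexity gives the last claim. ∎

### C.2 Proof of Theorem 11

**The system.** Let $r_0$ be the largest power of two not exceeding $d/4$. Put $h=\lfloor d/8\rfloor$ and $k'=\min\{\max\{1,k-1\},\lfloor d/4\rfloor\}$. Then $r_0,h\ge d/16$ and $k'\ge k/8$. Reserve three disjoint groups of types: $r_0$ *action* pairs, $h$ *hidden* pairs and $k'$ *contexts*. The two types in a pair are labeled $+$ and $-$.

Take $\alpha=1$, so that $A$ is irrelevant. Let $B$ fix each action type and send every other type to one action type. Let $C$ send context $g$ to category $g$ and every other type to category $k$. Since $CB=e_k\mathbf 1^\top$, the matrix $(BKC)^2$ has equal columns for every $K\in\mathbb S^{d,k}$. So all Markov policies belong to $\Pi_\tau$.

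**Nature's choices.** Take $\gamma_t\equiv1/2$, so that $x_{t+1}=\frac12Bu_t+\frac12w_t$. Choose the parameters as follows.

- $\delta=\min\{1,\sqrt{h/m}\}$.
- $r$ is the largest power of two not exceeding $\min\{r_0,\delta^{-2}\}$, and $W\in\{\pm1\}^{r\times r}$ is a Hadamard matrix.
- $\beta=\frac14\min\{1,\sqrt{k'r/n}\}$.
- $D$ is the least odd integer with $Th\,2^{(1-D)/2}\le1/10$. Thus $3\le D=O(\log(dT))$.

Nature draws $\omega$ uniformly from $\{\pm1\}^{k'\times r}$. It splits time into $\lfloor T/2\rfloor$ episodes of two rounds, and a leftover round has zero cost. In each episode it independently draws a uniform index $i=(g,a)\in[k']\times[r]$, then a coin $\xi\in\{\pm1\}$ with mean $\beta\omega_i$, and then $z_1,\dots,z_h$ independently from $\nu_\xi$.

In the first round of the episode, the half of the state supplied by the disturbance is placed on context $g$, and the cost is zero. We choose $x_1$ to have this form too.

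In the second round, that half is $x^{\rm hid}_{l,\pm}=(1\pm\delta z_l)/(4h)$. The cost is
$$c(x)=L\sum_{l=1}^h\Big|\frac{v(x)}h-\big(x^{\rm hid}_{l,+}-x^{\rm hid}_{l,-}\big)\Big|,\qquad v(x)=\sum_{b=1}^rW_{ab}\big(x^{\rm act}_{b,+}-x^{\rm act}_{b,-}\big).$$
This function is convex and $L$-Lipschitz, and it reveals only $a$. The value $v$ is determined by $a$ and the control of the first round. Given $\omega$, $i$ and $v$, the expected cost of the episode is
$$\frac{L\delta}2\,\phi_{\beta\omega_i}(2v/\delta).\tag{12}$$

**Step 1: an optimal Markov policy.** Let $\omega_g\in\{\pm1\}^r$ be row $g$ of $\omega$. The vector $\psi_g=\frac{2\delta}{Dr}W^\top\omega_g$ has Euclidean norm $2\delta/D$. Hence $\|\psi_g\|_1\le2\delta\sqrt r/D\le1$. So some distribution $u^g$ on the action types has the entries of $\psi_g$ as its first $r$ pair differences.

Let $u^0$ be uniform on the action types. If $k\ge2$, set $Ke_g=u^g$ for $g\le k'$ and let all other columns be $u^0$. If $k=1$, set $K=\frac12(u^1+u^0)$. In both cases $K$ plays $\frac12(u^g+u^0)$ in context $g$. It achieves
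$$v=\tfrac14(W\psi_g)_a=\frac{\delta\omega_i}{2D},$$
which minimizes (12) by Lemma 18. Therefore
$$\mathbb E[\mathbf{regret}]\ge\frac{L\delta\beta}{4D^{3/2}}\sum_{\text{episodes}}\Pr(\omega_iv\le0).\tag{13}$$

**Step 2: small surveys cannot read the coin.** Consider $m$ tests in a second round. Condition on the action type or hidden pair in which each test lands. The law of this information does not depend on $\xi$ or $z$. Let $N_l$ be the number of tests in hidden pair $l$.

Given $\xi$, the signs in different pairs are independent. The signs $s\in\{\pm1\}^{N_l}$ in pair $l$ have density
$$\sum_{I\subseteq[N_l]}\delta^{|I|}\,\mathbb E_{\nu_\xi}\big[z^{|I|}\big]\prod_{j\in I}s_j$$
with respect to the uniform law. By Lemma 18, Parseval's identity and Cauchy–Schwarz, the total variation distance between the cases $\xi=\pm1$ is at most $\big(\sum_{j\ge D}\binom{N_l}j\delta^{2j}\big)^{1/2}$.

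Now $\mathbb E\binom{N_l}j\le(m/(2h))^j$ and $m\delta^2\le h$. Apply Jensen's inequality and sum over the pairs. The two laws of the $m$ tests are within total variation $h\,2^{(1-D)/2}$.

Define an ideal game as follows. The first $m$ tests of each second round are drawn from their law under $\xi=+1$, whatever the coin is. A controller that asks for more is told $\xi$. Its further tests follow their true conditional law given $\xi$ and the earlier tests, defined arbitrarily on null events. This law does not involve $\omega$.

Since $\alpha=1$, the variables $z_l$ influence later rounds only through the tests. So by the choice of $D$, the two games can be coupled to produce the same controls with probability at least $0.9$.

**Step 3: large surveys are too few.** Let $\mathbb P_\omega$ be the law of the ideal transcript, including all indices and the controller's randomness. Let $\omega^i$ be $\omega$ with entry $i$ flipped, and let $n_i$ count the revealed coins of index $i$. Only revealed coins depend on $\omega$. So the chain rule gives
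$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})=\mathbb E_\omega[n_i]\,\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2\,\mathbb E_\omega[n_i].$$
Since $\sum_in_i<n$, the average over $i$ is at most $4\beta^2n/(k'r)\le1/4$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{1/8}<0.36$.

The index $i$ of an episode is uniform and independent of $\omega$ and of the earlier transcript. Given the index and that transcript, the law of $v$ does not involve $\omega$. Pairing $\omega$ with $\omega^i$ therefore gives $\Pr(\omega_iv\le0)\ge(1-0.36)/2=0.32$ in the ideal game. In the real game this probability is at least $0.22$.

By (13), the expected regret is $\Omega(LT\delta\beta/D^{3/2})$. Since $r\ge\frac1{16}\min\{d,\delta^{-2}\}$,
$$\delta\beta=\Omega\left(\min\left\{\delta,\ \sqrt{\frac kn},\ \delta\sqrt{\frac{dk}n}\right\}\right)=\Omega\left(\min\left\{1,\sqrt{\frac kn},\sqrt{\frac dm},\sqrt{\frac{d^2k}{nm}}\right\}\right).$$
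Some fixed choice of Nature attains at least this average, which proves the first bound.

For the second bound take $n=1$ and $\delta=1$, and let $D$ be the least odd integer above $\max\{m,2\}$. Then $\beta=1/4$. Also $N_l<D$ always, so the distance in Step 2 is zero. The rest of the proof is unchanged. ∎

### C.3 Proof of Corollary 12

Put $\varepsilon_0=\min\{1,(dk/Q)^{1/4},\sqrt{d^2k/Q}\}$.

*Upper bound.* Let $\varepsilon_1=\sqrt{2(1+\log T)}\,\max\{\varepsilon_0,\sqrt{k/T}\}$. If $\varepsilon_1\ge1$, the trivial bound $4LT$ suffices. Otherwise set
$$m_n=\Big\lceil\frac d{\varepsilon_1^2}\min\Big\{1,\frac{dk}n\Big\}\Big\rceil\quad\text{for }n<\frac k{\varepsilon_1^2},$$
and $m_n=0$ for all larger $n$. Then $\varepsilon^\star(\mathbf m)\le\varepsilon_1$. Each rounded quantity is at least $1$, so
$$\sum_nm_n\le\frac{2d}{\varepsilon_1^2}\min\Big\{\frac k{\varepsilon_1^2},\ dk(1+\log T)\Big\}\le Q.$$
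Now apply Theorem 9.

*Lower bound.* Theorem 11 with $n=T+1$ and $m=0$ gives the term $\min\{1,\sqrt{k/T}\}$. Next take $m=\lfloor d/\varepsilon_0^2\rfloor$. At most $Q\varepsilon_0^2/d\le\min\{k/\varepsilon_0^2,dk\}$ rounds contain more than $m$ tests. So Theorem 11 applies with some $n\le2\min\{k/\varepsilon_0^2,dk\}$. All four entries of its minimum are then at least $\varepsilon_0/\sqrt2$. ∎
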